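# Keep the Conflicts, Pool the Moments: Provably Efficient Learning of Binary Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the problem of learning a binary relation, introduced by Goldman, Rivest and Schapire in 1989: predict online the actions of $n$ demonstrators on $d$ states, when each demonstrator follows one of $k$ unknown policies. An exponential-time learner makes at most $kd+n\log_2k$ mistakes. For fixed $k$, the best known efficient bound is $O(k(n+d))$, which charges every demonstrator $k$ mistakes instead of $\log k$. We introduce Moment Pooling (MoP), which stores conflicts separately for each demonstrator and pools low-degree moments across all of them. For every fixed $q$, MoP runs in polynomial time, makes $O(qk^{1/q}(n+d^q))$ mistakes, and tolerates adversarial noise. Under the planted CSP hypothesis, this tradeoff is optimal among efficient noise-tolerant learners: a shared cost of $O(d^s)$ buys a cost of $\Theta_s(k^{1/\lfloor s\rfloor})$ per demonstrator, for every real $s\ge1$. Under the noisy XOR hypothesis, no efficient learner attains $O(kd+n\log k)$, even without noise. Finally, we extend MoP to collaborative PAC learning.

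## 1 Introduction

Large populations of users or annotators often fall into a few behavioral types. A learner that serves such a population should pay once to learn the types, and very little for each further member. The difficulty is that nobody's type is recorded, and each member is seen on only a few states.

The classical model of this task is *learning a binary relation* [2]. An $n\times d$ sign matrix has at most $k$ distinct rows, and the learner predicts its entries in adversarial order. We view rows as demonstrators and columns as states. Voting over all consistent matrices (halving) costs $\log_2k$ mistakes per demonstrator, but takes exponential time. The known efficient learners pay exponentially more in $\log k$, or pay a power of $d$.

| Learner | Mistakes without noise | Time |
|---|---|---|
| Halving, see [2] | $kd+n\log_2k$ | exponential |
| Goldman, Rivest and Schapire [2] | $O(kd+n\sqrt{kd})$ | polynomial |
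| Goldman and Warmuth [3] | $O(kd+n\sqrt{d\log k})$ | polynomial |
| Online matrix completion [4, 5] | $O(k(n+d))$ | polynomial |
| **MoP (Theorem 3.1)** | $O(qk^{1/q}(n+d^q))$ | polynomial for fixed $q$ |

To our knowledge, the gap between halving and efficient learning has been open since [2]. We therefore ask:

> *How many mistakes must a polynomial-time learner spend on each demonstrator?*

A related method is the MA-BC algorithm of Sheebaelhamd, Viano, Cevher and Vernade [1] for multi-objective imitation. It shares data among experts until a conflict is observed, and keeps conflicting observations with the expert who produced them. It never decides which experts are alike. Our learner has a similar design but differs in what is shared. The $k$ types may disagree on every state, but they still constrain the *products* of actions at a few states. MoP pools these products, and uses each demonstrator's own conflicts to specialize the pool.

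**Contributions and outline.** Section 2 defines the problem and shows that a short list of conflicts yields a low-degree certificate. Section 3 presents MoP and its unconditional mistake bound. For $n\ge d^2$ it lowers $O(kn)$ to $O(\sqrt k\,n)$, for $n\ge d^3$ to $O(k^{1/3}n)$, and so on. The same section gives two conditional lower bounds. The first shows that these exponents, and the points at which they change, are optimal for noise-tolerant learners. The second rules out the halving bound in the original noise-free problem. Section 4 treats a question of Deng and Qiao [6] on collaborative learning. Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Binary Relations with Few Types

**Setup.** In each of $T$ rounds, the learner receives a demonstrator $i_\tau\in[n]$ and a state $x_\tau\in[d]$, where $d\ge2$. It predicts an action and then observes the action $y_\tau\in\{\pm1\}$. Demonstrators may be interleaved arbitrarily. The *noise level* of the sequence is
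$$L_k=\min_{f_1,\dots,f_k\in\{\pm1\}^d}\ \min_{c:[n]\to[k]}\ \#\{\tau:y_\tau\ne f_{c(i_\tau)}(x_\tau)\}.$$
The setting of [2] is $L_k=0$.

**Solution concept.** For fixed $k$, a possibly randomized learner is *efficient* if it runs in time polynomial in $n$, $d$ and $T$. We place no restriction on its hypotheses.

**Definition 2.1 (Price per demonstrator).** For real $s\ge1$, let $\beta(s,k)$ be the infimum of all $B$ for which some efficient learner makes at most
$$A\,(L_k+d^s)+B\,n$$
mistakes in expectation on every sequence, for all $n$ and $d$. The constant $A$ may depend arbitrarily on $k$, $s$ and the learner.

**Structural properties.** Let $z\in\{\pm1\}^d$ stand for an unknown policy. Polynomials in $z$ are always reduced using $z_x^2=1$. Fix integers $q,u\ge1$, and consider a list of at most $qu$ pairs $(x,y)$. Write its length as $bu+j$ with $0\le j<u$. Cut it into $b$ consecutive blocks of length $u$ and a remainder of length $j$. Let $p_1,\dots,p_b$ and $p$ be the sums of $yz_x$ over these pieces, and set
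$$W=\prod_{r=1}^b\frac{p_r^2+u}{2u},\qquad \Phi=W\cdot\frac{p^2+2u-j}{2u}.\tag{1}$$

**Lemma 2.1 (Conflict Certificate).**

1. The empty list has $\Phi=1$. Every $\Phi$ is a sum of squares of polynomials of degree at most $q$.
2. If the list is shorter than $qu$, then $W$ is a sum of squares of polynomials of degree at most $q-1$, and appending $(x,y)$ adds $yz_xpW/u$ to $\Phi$.
3. If the list has length $qu$ and $f\in\{\pm1\}^d$ disagrees with at most $u/4$ of its pairs, then $\Phi(f)\ge(u/8)^q$.

To see the use of the lemma, suppose that there is no noise and that we can compute the average $E$ of any polynomial of degree $2q$ over the $k$ types. For a given demonstrator, predict the sign of $E[z_xpW]$ and append every mistake to its list. By part 2, $E[\Phi]$ never exceeds $1$. By part 3, a full list would have $E[\Phi]\ge(u/8)^q/k$. Hence the list never fills if $u>8k^{1/q}$. So the moments alone suffice for $O(qk^{1/q})$ mistakes per demonstrator, and the task is to learn them.

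### 2.2 Pooling Across Demonstrators

**Pooling states.** The online form of MA-BC repeats a demonstrator's own earlier action if there is one. Otherwise it copies the other demonstrators, provided that they have not been seen to disagree. Without noise it makes at most $d+nd_{\rm div}$ mistakes, where $d_{\rm div}$ counts the states on which the types differ.

> **Failure I:** Already for two types one can have $d_{\rm div}=d$, leaving no state to pool.

**Pooling demonstrators.** One could instead sort the demonstrators into $k$ groups without internal conflicts and pool within each group. This amounts to coloring the conflict graph.

> **Failure II:** Finding such groups is NP-hard for $k\ge3$ [6].

## 3 Moment Pooling (MoP)

Let $E$ be a linear functional on polynomials of degree at most $2q$, with $E[1]=1$. Its moment matrix $M_E$ has entries $E[z^Sz^{S'}]$, where $z^S=\prod_{x\in S}z_x$ and $|S|,|S'|\le q$. This matrix has unit diagonal and dimension $D=\sum_{j\le q}\binom dj$. Let
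$$\mathcal E=\{E:M_E\succeq I/2\}.$$
Every $E\in\mathcal E$ is nonnegative on squares of polynomials of degree at most $q$, but it need not come from a distribution.

The *pool* is a single polynomial $G$. It determines the shared moments
$$E=\arg\max_{E'\in\mathcal E}\ \big\{\eta E'[G]+\log\det M_{E'}\big\}.\tag{2}$$

**Algorithm 1 (MoP).** Set $u=\lceil8(4k)^{1/q}\rceil$, $\eta=1/(32q)$ and $G=0$. Give every demonstrator $i$ an empty list, with polynomials $p^{(i)},W_i,\Phi_i$ defined as $p,W,\Phi$ in (1). Recompute $E$ whenever $G$ changes. On receiving $(i,x)$:

1. **Drop.** If $E[\Phi_i]>2$, add $-2\Phi_i/E[\Phi_i]$ to $G$ and empty the list of $i$.
2. **Predict** the sign of $E[z_xp^{(i)}W_i]$, with ties resolved as $+1$. Observe $y$.
3. **Record a conflict.** If the prediction was wrong, add $yz_xp^{(i)}W_i/u$ to $G$, and then append $(x,y)$ to the list of $i$. If the list now has length $qu$, empty it.

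**Why MoP works.** Under the true moments a list cannot fill, so a full list is evidence against the moments in use. There is a second difficulty. An update caused by one demonstrator changes $E[\Phi_i]$ for all the others, and restarting every list would cost too much. The drop step restarts a list only when its value has risen above $2$, although its own conflicts never raised that value. This too is evidence against the moments in use. The log-determinant bounds the total amount of both kinds of evidence.

**Theorem 3.1.** *For all $k,q\ge1$ and every sequence, MoP makes at most*
$$16\,q\,L_k+132\,q\,k^{1/q}\,(n+64\,d^q)$$
*mistakes. It is deterministic and runs in time polynomial in $n,d^q,k$ and $T$.*

**On the role of $q$.** The case $q=1$ recovers the known bound $O(k(n+d))$. Larger $q$ moves cost from the individual demonstrators to the shared pool. When $n\ge d^q$, the noise-free bound is $O(qk^{1/q}n)$, and the running time is polynomial in $n,k,T$ with an exponent independent of $q$. At $q=\lceil\ln k\rceil$ the price per demonstrator is $O(\log k)$, as for halving.

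**Is $k^{1/q}$ necessary?** Since halving does better, any lower bound must be computational. We use two average-case hypotheses. In both, a secret $\sigma\in\{\pm1\}^N$ is drawn uniformly, and each independent sample consists of a uniform tuple $v$ of distinct elements of $[N]$ and a label. Noise signs $\xi$ are independent and equal $-1$ with probability $\mu$. We call $m$ samples *pseudorandom* if no randomized polynomial-time test distinguishes them from samples with uniform labels, with advantage $1/2$ for all large $N$.

**Hypothesis 1 (Noisy XOR).** For all constants $K\ge3$, $\mu\in(0,1/2)$ and $\zeta>0$, the $\lfloor N^{K/2-\zeta}\rfloor$ samples $(v,\ \xi\,\sigma_{v_1}\cdots\sigma_{v_K})$ are pseudorandom.

**Hypothesis 2 (Noisy planted CSP).** Let $t\ge r\ge3$ be constants, and let $Q$ be a distribution on $\{\pm1\}^t$ under which any $r-1$ coordinates are jointly uniform. For all constants $\mu\in(0,1/2)$ and $\zeta>0$, the $\lfloor N^{r/2-\zeta}\rfloor$ samples $(v,\ (\xi_jw_j\sigma_{v_j})_{j\le t})$, each with a fresh $w\sim Q$, are pseudorandom.

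Hypotheses of the first kind go back to [7, 8]. The threshold $N^{r/2}$ in the second is proved for statistical query algorithms [9] and, in refutation form, for constant-degree sum-of-squares [10].

**Theorem 3.2.** *Assume Hypothesis 2. Let $s\ge1$ be real, $q=\lfloor s\rfloor$ and $k\ge(20q)^q$. Then $\beta(s,k)\ge k^{1/q}/100$.*

Together with Theorem 3.1, this determines the price per demonstrator.

**Corollary 3.1.** *Under the conditions of Theorem 3.2,*
$$\tfrac1{100}\,k^{1/\lfloor s\rfloor}\ \le\ \beta(s,k)\ \le\ 132\lfloor s\rfloor\,k^{1/\lfloor s\rfloor}.$$

The price is thus a staircase in $s$. A shared cost of $d^{1.99}$ leaves it at order $k$, while $d^2$ lowers it to order $\sqrt k$.

Theorem 3.2 concerns learners that tolerate noise. The next result applies to the noise-free problem of [2], and needs only the XOR hypothesis.

**Theorem 3.3.** *Assume Hypothesis 1. For every $k\ge10$ and every constant $A$, no efficient learner makes at most $Ad+kn/100$ mistakes in expectation on all sequences with $L_k=0$.*

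In particular, the halving bound cannot be attained efficiently up to a universal constant factor. Among bounds linear in $d$, the optimal coefficient of $n$ is $\Theta(k)$.

## 4 Extending MoP to Collaborative PAC Learning

In the model of Deng and Qiao [6], the learner samples adaptively from $n$ distributions, each labeled by one of $k$ unknown functions. With probability $1-\delta$, it must return for every distribution a classifier of error at most $\varepsilon$.

For the class of all binary functions on $[d]$ and $k=3$, their efficient learner uses approximate coloring and takes roughly $dn^{0.19996}/\varepsilon$ samples. They ask whether the factor multiplying $d/\varepsilon$ can be made polylogarithmic in $n$.

**Theorem 4.1.** *For this class, every $q\ge1$ and all $\varepsilon,\delta\in(0,1)$, there is a learner that runs in time polynomial in $n,d^q,k,1/\varepsilon$ and $\log(1/\delta)$, and draws*
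$$O\!\left(\frac{qk^{1/q}(n+d^q)+n\log(n/\delta)}{\varepsilon}\right)\ \text{ samples.}$$

With $q=1$ and $k=3$ the factor is constant, which answers the question. That case can also be obtained by applying our conversion to the learner of [5]. The sublinear dependence on $k$ for $q\ge2$ comes from MoP.

## 5 Conclusions

Keeping conflicts private and pooling moments lowers the efficient price per demonstrator from $k$ to $O(qk^{1/q})$. Under average-case hypotheses, the resulting staircase is optimal for noise-tolerant learners, and the halving bound is out of reach even without noise.

Two questions remain open. For $s\ge2$, we do not know whether a learner that is allowed to fail under noise can beat the staircase. We also do not know whether Theorem 3.2 follows from Hypothesis 1 alone.

## Appendix A. Related Work

**Binary relations and matrix completion.** The efficient learners of [2, 3] let the other rows vote on each entry. Following the semidefinite approach of [11], Herbster, Pasteris and Pontil [4] bound the mistakes by $O((n+d)\log(n+d))$ times the squared margin complexity, which is at most $k$ for a matrix with $k$ distinct rows. Liu et al. [5] remove the logarithm. These are the closest earlier upper bounds. They treat each row as a vector with $k$ free coordinates, which is the source of the term $kn$.

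**Ideas used by MoP.** The division into a common pool and private conflicts resembles that of [1]. Log-determinant regularization over pseudo-moments was used by Christiano [12] and analyzed more sharply by Awasthi et al. [13], who also suggest trying higher-order moments. One block of our certificate is the perceptron argument [14]. Multiplying by the square of a completed block is an instance of sum-of-squares reweighting, as in [15]. What we add is the telescoping certificate (1) and the drop step, which together allow these moments to be learned from interleaved mistakes. Section 4 uses a standard online-to-batch conversion in the manner of [18].

**Computational lower bounds.** Awasthi et al. [13] derive regret lower bounds for online local learning from planted clique and planted dense subgraph. Their learner must output latent labels, and their label set grows with the instance. Our learner outputs only a bit, and $k$ is constant. Using an improper learner as a test for random constraints follows [16]. Predicates with small support and limited independence are a familiar source of hardness [17].

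## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 2.1

For the empty list, $W=1$, $p=0$ and $j=0$, so $\Phi=1$. Each factor in (1) is a sum of squares of polynomials of degree at most one. If the list is shorter than $qu$, then $b\le q-1$. If it is full, then $b=q$ and the last factor equals $1$. This gives the claims about sums of squares.

Appending $(x,y)$ replaces $p^2+2u-j$ by
$$(p+yz_x)^2+2u-(j+1)=p^2+2u-j+2yz_xp.$$
If this completes a block, the left side equals $p_{b+1}^2+u$. It then becomes the numerator of the new factor of $W$, and the empty remainder contributes the factor $1$. In both cases $\Phi$ increases by $yz_xpW/u$.

In part 3, every block satisfies $p_r(f)\ge u-2(u/4)=u/2$. Each of the $q$ factors is therefore at least $u/8$ at $f$. ∎

### B.2 Proof of Theorem 3.1

Let $\Psi(G)$ be the maximum value in (2). Every $M_E$ with $E\in\mathcal E$ has trace $D$, so $\log\det M_E\le0$, with equality for the uniform distribution on $\{\pm1\}^d$. Hence $\Psi(0)=0$. We first prove the usual stability bound for the log-determinant in the form we need.

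**Lemma B.1.** *Let $E$ attain $\Psi(G)$. Let $H=\sum_ag_ah_a$, where all $g_a,h_a$ have degree at most $q$, and put $\rho^2=E[\sum_ag_a^2]\cdot E[\sum_ah_a^2]$. If $\eta\rho\le1/2$, then*
$$\Psi(G+H)\le\Psi(G)+\eta E[H]+\eta^2\rho^2.$$

*Proof.* Identify polynomials of degree at most $q$ with their coefficient vectors, and write $M=M_E$. Then $E[gh]=g^\top Mh$. Define
$$Y=\frac\eta2\,M^{1/2}\sum_a\big(g_ah_a^\top+h_ag_a^\top\big)M^{1/2}.$$
We have $\operatorname{tr}Y=\eta E[H]$. The triangle and Cauchy–Schwarz inequalities give $\|Y\|_F\le\eta\rho\le1/2$.

Take any $E'\in\mathcal E$ and let $Z=M^{-1/2}M_{E'}M^{-1/2}$. First-order optimality of $E$ over the convex set $\mathcal E$ gives
$$\eta E'[G]\le\eta E[G]+D-\operatorname{tr}Z.$$
Since $\eta E'[H]=\operatorname{tr}(YZ)$, it follows that
$$\begin{aligned}\eta E'[G+H]+\log\det M_{E'}&\le\Psi(G)+D-\operatorname{tr}\big((I-Y)Z\big)+\log\det Z\\&\le\Psi(G)-\log\det(I-Y).\end{aligned}$$
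The last step applies $\log\det X\le\operatorname{tr}X-D$ to $X=(I-Y)^{1/2}Z(I-Y)^{1/2}$. Finally, apply $-\ln(1-\lambda)\le\lambda+\lambda^2$, valid for $|\lambda|\le1/2$, to the eigenvalues of $Y$. ∎

We now prove the theorem. Steps 1 to 4 assume that (2) is solved exactly, and Step 5 removes this assumption.

**Step 1: epochs.** Divide the history of each demonstrator into *epochs*, starting a new one whenever its list is emptied. An epoch is *dropped* if it ends in line 1, *full* if it ends in line 3, and *open* if it has not ended after round $T$. Let $J$ be the total number of epochs. Exactly $n$ are open, and MoP makes at most $quJ$ mistakes.

Fix $f_1,\dots,f_k$ and $c$ attaining $L_k$. Call a full epoch of demonstrator $i$ *corrupted* if more than $u/4$ of its pairs disagree with $f_{c(i)}$. There are at most $4L_k/u$ corrupted epochs.

Let $E^\star$ be the expectation under the following distribution. With probability $1/2$ draw $z$ uniformly from $\{\pm1\}^d$, and otherwise draw it uniformly from $f_1,\dots,f_k$. Then $E^\star\in\mathcal E$ and $\log\det M_{E^\star}\ge-D\ln2\ge-D$.

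For an increment $H$ added to $G$, let $E_H$ be the functional in use just before the addition. The *gain* of an epoch is the sum of $E^\star[H]-E_H[H]$ over its increments.

**Step 2: most epochs have gain at least one.** Fix an epoch, and let $\Phi$ be the certificate of its final list. By Lemma 2.1, its increments from line 3 sum to $\Phi-1$. Each of them has $E_H[H]\le0$, because the prediction was wrong.

An open or full epoch therefore has gain at least $E^\star[\Phi]-1\ge-1$. If the epoch is full and not corrupted, part 3 of Lemma 2.1 gives
$$E^\star[\Phi]\ge\frac{(u/8)^q}{2k}\ge2,$$
so its gain is at least $1$.

A dropped epoch has one more increment, $H=-\alpha\Phi$, where $0<\alpha<1$ and $E_H[H]=-2$. Its gain is at least $(1-\alpha)E^\star[\Phi]-1+2\ge1$.

Summing over all epochs,
$$\text{total gain}\ \ge\ J-2n-8L_k/u.\tag{3}$$

**Step 3: the increments are small.** Consider an increment from line 3, with current functional $E$. At that moment $E[\Phi]\le2$, since either line 1 did not fire or it reset $\Phi$ to $1$. As $2u-j\ge u$ and $E[W]\ge0$,
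$$E[Wp^2]+uE[W]\le2uE[\Phi]\le4u.$$
Both terms on the left are nonnegative, so the AM–GM inequality gives $E[W]\,E[Wp^2]\le4u$.

Write $W=\sum_aw_a^2$ with $\deg w_a\le q-1$. In Lemma B.1 take $g_a=yz_xw_a/u$ and $h_a=pw_a$. Since $z_x^2=1$,
$$\rho^2=E[W]\,E[Wp^2]/u^2\le4/u.$$

For an increment from line 1, write $\Phi=\sum_a\varphi_a^2$ and take $g_a=-\alpha\varphi_a$ and $h_a=\varphi_a$. Then $\rho^2=(\alpha E[\Phi])^2=4$.

Thus $\eta\rho\le1/2$ always holds. Within one epoch, the values of $\rho^2$ sum to at most $qu\cdot4/u+4\le8q$.

**Step 4: counting epochs.** Let $G$ be the final pool. Applying Lemma B.1 to every increment gives
$$\eta E^\star[G]-D\le\Psi(G)\le\eta\sum_HE_H[H]+8q\eta^2J.$$
With $\eta=1/(32q)$, the total gain is at most $32qD+J/4$. We use only the weaker bound
$$\text{total gain}\ \le\ 32qD+J/2.\tag{4}$$
Combining (3) and (4) yields $J\le4n+16L_k/u+64qD$. For $d\ge2$,
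$$qD\le q\binom{d+q}q\le q\,d^q\prod_{j=1}^q\Big(\frac1j+\frac12\Big)=\frac{q(q+1)(q+2)}{2^{q+1}}\,d^q\le4d^q.$$
Hence $quJ\le16qL_k+4qu(n+64d^q)$. The mistake bound follows from $u\le33k^{1/q}$.

**Step 5: finite precision.** In the coordinates $E[z^S]$ with $1\le|S|\le2q$, the set $\mathcal E$ lies in the cube of radius $1$ and contains the cube of radius $1/(2D)$ about the origin. Since $M_E\preceq DI$, the objective of (2) is $D^{-2}$-strongly concave in $M_E$ with respect to the Frobenius norm. The ellipsoid method [19] therefore finds, in polynomial time, a functional $\tilde E$ with $\tilde E[1]=1$ and
$$\|M_{\tilde E}-M_E\|_F\le\kappa:=1/(100qu).$$
We may take its moments on a fixed grid of inverse polynomial spacing. The coefficients of $G$ then keep polynomial bit length.

Run the algorithm with $\tilde E$ in place of $E$, and define the gains using $\tilde E$. Step 2 is unchanged. Because $M_E\succeq I/2$, any $H$ as in Lemma B.1 satisfies $|\tilde E[H]-E[H]|\le2\kappa\rho$. In particular $E[\Phi]\le\tilde E[\Phi]/(1-2\kappa)$, so the bounds on $\rho^2$ in Step 3 grow by a factor of at most $1.1$, and $\rho\le2.1$. The coefficient $1/4$ of $J$ in Step 4 becomes at most
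$$1.1/4+4.2\,\kappa\,(qu+1)<1/2.$$
So (4) still holds. ∎

### B.3 Proof of Theorem 3.2

Both lower bounds use the following test.

**Lemma B.2.** *Suppose that a polynomial-time procedure, which succeeds with probability $1-o(1)$, converts the samples into $T=T(N)\to\infty$ rounds. Suppose that different rounds use different label bits as their actions, and that everything else about the procedure depends only on the tuples. Suppose also that on planted samples, conditionally on an event of probability $1-o(1)$, an efficient learner makes at most $T/16$ mistakes in expectation. Then the samples are not pseudorandom.*

*Proof.* Run the learner, and accept if the procedure succeeds and there are at most $T/4$ mistakes. By Markov's inequality, planted samples are accepted with probability at least $3/4-o(1)$. With uniform labels the number of mistakes is $\mathrm{Binomial}(T,1/2)$, so the test accepts with probability $o(1)$. ∎

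We use the following construction [20]. If $t=2^h-1\ge2q+1$, there is a distribution $Q$ on $\{\pm1\}^t$, supported on at most $2(t+1)^q$ points, under which any $2q+1$ coordinates are jointly uniform.

Let $h$ be the largest integer with $2\cdot2^{hq}\le k$, and let $t=2^h-1$. Maximality gives $t+1>k^{1/q}/4\ge5q$. Hence $t\ge2q+2$ and $k^{1/q}\le5t$. Let $Q$ be as above. Its support has at most $k$ points.

Suppose that an efficient learner has the bound $A(L_k+d^s)+k^{1/q}n/100$, where we may assume $A\ge1$. Consider Hypothesis 2 with
$$r=2q+2,\qquad\mu=\frac1{100A},\qquad\zeta=\frac{q+1-s}2.$$
Create one demonstrator for each of the $n=\lfloor N^{q+1-\zeta}\rfloor$ samples, and take $[t]\times[N]$ as the state space. A sample $(v,y)$ produces $t$ rounds, the $j$-th with state $(j,v_j)$ and action $y_j$. Thus $T=nt$ and $d^s=(tN)^s=o(n)$.

For planted samples, define $f_w(j,a)=w_j\sigma_a$ for each $w$ in the support of $Q$. Each demonstrator agrees with one of these policies, except in rounds where $\xi_j=-1$. So $\mathbb E[L_k]\le\mu T$, and the expected number of mistakes is at most
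$$T/100+o(T)+T/20\le T/16$$
for large $N$. By Lemma B.2, this contradicts Hypothesis 2. ∎

### B.4 Proof of Theorem 3.3

**Proof intuition.** Split every XOR equation into a head and a tail. The tail will determine a state. The heads are dense enough to be packed into combinatorial boxes, and each box will be a demonstrator. A box has $2^\ell$ corners, but the parities of its heads take only $2^{\ell+1}$ patterns. This gives a demonstrator with about $k/2$ pseudorandom actions and only $k$ possible types. To remove the noise, we duplicate states until the noisy boxes form a forest. Two further types then explain all of them.

We use Erdős's box theorem [21]. For each $\ell\ge2$ there is a constant $C_\ell$ such that, for any finite set $V$, every subset of $V^\ell$ with at least $C_\ell|V|^{\ell-1/2^{\ell-1}}$ elements contains a *box*, that is, a product of $\ell$ two-element sets.

**Parameters.** Suppose that a learner as in the statement exists. Let $\ell\ge2$ be the largest integer with $2^{\ell+1}+2\le k$. Put $t=2^\ell$, so that $2t+2\le k\le5t$. Fix an integer $\Delta\ge\max\{t,160A\}$, and set
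$$R=2^{\ell-1},\qquad K=2\ell R-1,\qquad\mu=\frac{\Delta^{-32K}}{t^2\Delta}.$$
All of these are constants. Take $m=\lfloor N^{K/2-1/4}\rfloor=\lfloor N^{\ell R-3/4}\rfloor$ samples of noisy $K$-XOR. Let $n=\lfloor m/(2t)\rfloor$ and $T=nt$.

**Step 1: the demonstrators.** Let $V=[N]^R$. The *head* of a sample consists of its first $\ell R$ indices, viewed as a point of $V^\ell$. Its *tail* consists of the other $\ell R-1$ indices.

The expected number of pairs of samples with equal heads is $O(m^2/N^{\ell R})=o(m)$. So with probability $1-o(1)$ there are at least $3m/4$ distinct heads. Keep the first sample with each head.

The threshold in the box theorem is $C_\ell N^{\ell R-1}=o(m)$, and $nt\le m/2$. We can therefore remove $n$ disjoint boxes from the set of heads, one after another. Exhaustive search does this in polynomial time.

Each box $\prod_{r\le\ell}\{a_r^0,a_r^1\}$ is a demonstrator. Its corner $b\in\{0,1\}^\ell$ is the sample with head $(a_1^{b_1},\dots,a_\ell^{b_\ell})$. If that sample has tail $e$, we call $(b,e)$ the *key* of the corner.

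**Step 2: the states.** We build a bipartite graph between boxes and states, with one edge for each corner. Every state has a key. Let $g=\lfloor\ln N/(16\ln\Delta)\rfloor$, and process the corners in a fixed order.

For each corner, look for an existing state that has the same key, has degree less than $\Delta$, and lies at distance greater than $2g$ from the corner's box. Join the box to such a state if there is one. Otherwise, join it to a new state with that key.

All degrees are at most $\Delta$. Every cycle has length greater than $2g$, as one sees by considering its last added edge.

A ball of radius $2g$ contains at most $2\Delta^{2g}\le2N^{1/8}$ vertices. A new state is created only when all states with its key and degree less than $\Delta$ lie in one such ball. So each key has at most $2N^{1/8}+1$ states of degree less than $\Delta$ at any time. There are at most $tN^{\ell R-1}$ keys, and $T=\Theta(N^{\ell R-3/4})$. For large $N$, the number of states therefore satisfies
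$$d\le T/\Delta+O(N^{\ell R-7/8})\le2T/\Delta.\tag{5}$$

Every edge gives one round, whose action is the label of the corresponding sample. The graph depends only on the tuples.

**Step 3: boxes without noise need $2t$ types.** Suppose that the samples are planted. For a tuple $a$, write $\sigma(a)$ for the product of $\sigma$ over its entries. For $c\in\{\pm1\}^{\ell+1}$ and a state $x$ with key $(b,e)$, define
$$f_c(x)=\sigma(e)\,c_0\prod_{r=1}^\ell c_r^{\,b_r}.$$
Without noise, the label of corner $b$ is $\sigma(e)\prod_r\sigma(a_r^{b_r})$. A box with no flipped label thus agrees with $f_c$ in all of its rounds, where
$$c_0=\prod_r\sigma(a_r^0),\qquad c_r=\sigma(a_r^0)\,\sigma(a_r^1).$$

**Step 4: all other boxes need two types.** Call a box *noisy* if at least one of its labels is flipped. Given the graph, boxes are noisy independently, each with probability at most $t\mu$.

Suppose that the edges at noisy boxes contain a cycle. Since its length exceeds $2g$, it contains a sequence of $g$ distinct noisy boxes in which consecutive boxes share a state. The graph has at most $n(t\Delta)^g$ sequences of $g$ distinct boxes of this form. Using $\Delta^g\ge N^{1/16}/\Delta$, the probability of such a cycle is at most
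$$n\,(t^2\Delta\mu)^g=n\,\Delta^{-32Kg}\le N^K\cdot\Delta^{32K}N^{-2K}=o(1).$$

With probability $1-o(1)$, then, the edges at noisy boxes form a forest. Propagating signs from a root of each tree, we choose a sign $\theta_i$ for every noisy box and a sign $w(x)$ for every state in the forest, so that the action on each edge $(i,x)$ is $\theta_iw(x)$. Set $w(x)=1$ on the remaining states. Every noisy box now agrees with $w$ or with $-w$ in all of its rounds.

**Step 5: the contradiction.** With probability $1-o(1)$, the planted sequence is explained exactly by $2t+2\le k$ policies, so $L_k=0$. On this event, by (5), the learner's expected number of mistakes is at most
$$Ad+kn/100\le T/80+T/20=T/16.$$
By Lemma B.2, this contradicts Hypothesis 1. ∎

### B.5 Proof of Theorem 4.1

Run a single copy of MoP, and treat the distributions $i=1,\dots,n$ in turn. Feed it fresh samples from distribution $i$ as rounds of demonstrator $i$.

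Line 1 does not depend on the state. So before the $\tau$-th sample from this distribution is drawn, MoP determines a classifier $h_\tau:[d]\to\{\pm1\}$. Let $\epsilon_\tau$ be its error, and let $e_\tau$ be the number of mistakes on the first $\tau$ samples. Stop at the first $\tau$ for which
$$e_\tau+\ln(n/\delta)\le\varepsilon\tau/4,$$
and return the majority vote of $h_1,\dots,h_\tau$ for distribution $i$.

**Number of samples.** The entire sequence has $L_k=0$. By Theorem 3.1, MoP makes at most $B_q=132qk^{1/q}(n+64d^q)$ mistakes in total, so every phase stops. The stopping rule fails at $\tau-1$, which gives $\tau\le1+4(e_\tau+\ln(n/\delta))/\varepsilon$. Summing over $i$, the number of samples is at most
$$n+\frac4\varepsilon\big(B_q+n\ln(n/\delta)\big).$$

**Accuracy.** A Bernoulli variable $X$ with mean $\epsilon$ satisfies $\mathbb E[\exp(-X)]\le\exp(-\epsilon/2)$. Hence $\exp\big(\tfrac12\sum_{j\le\tau}\epsilon_j-e_\tau\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $n/\delta$ with probability at least $1-\delta/n$. In that case, at the stopping time,
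$$\sum_{j\le\tau}\epsilon_j\le2\big(e_\tau+\ln(n/\delta)\big)\le\varepsilon\tau/2.$$
The majority vote errs only where at least half of the $h_j$ err, so its error is at most $\varepsilon$. A union bound over $i$ completes the proof. ∎
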